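# The Capacity of Leave-One-Out Cross-Validation in Hyperparameter Optimization: Optimal Rates by Polynomial Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation (LOOCV) is used to tune many hyperparameters at once, yet its uniform guarantees in high dimensions cover only a fixed number of them. We determine how many it can tune. For ridge regression with $K$ penalties, $n$ samples and $O(n)$ features, we prove that LOOCV estimates the risk of the full-sample fit to within $O(\sqrt{K/n})$, simultaneously for all penalties above a fixed floor. The same bound holds for the hypergradient. The data need only be sub-Gaussian: we assume neither a linear model nor independent features. We also prove that every tuning rule has worst-case regret $\Omega(\sqrt{K/n})$. Thus LOOCV is minimax rate optimal, and its worst-case regret vanishes exactly when $K=o(n)$. The main tool is a comparison principle that bounds the leave-one-out error by the error of a large hold-out set. A second argument gives the upper bound for logistic regression and other smooth convex losses, up to a factor $\log^{3/2}(en/K)$.

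## 1 Introduction

Learning methods often have many hyperparameters, such as one penalty per group of features or one weight per kernel. Hypergradient methods make it practical to optimize thousands of them [1, 2]. However, the validation criterion can itself be overfitted, as experiments with LOOCV have shown [3].

Formally, split the $p$ features into $K$ groups and consider the bilevel problem

$$
\min_{w\in[0,1]^K}\ \mathrm{CV}(w):=\frac1n\sum_{i=1}^n\phi\big(y_i,\langle x_i,\beta_{[n]\setminus i}(w)\rangle\big),
$$

$$
\text{s.t.}\quad \beta_S(w)=\arg\min_\beta\ \frac1n\sum_{i\in S}\ell(y_i,\langle x_i,\beta\rangle)+\frac\lambda2\sum_{j=1}^K\frac{\|\beta_{(j)}\|^2}{w_j}. \tag{1}
$$

Here $\ell$ and $\phi$ are the training and test losses, and each penalty $\lambda/w_j$ ranges over $[\lambda,\infty]$. The selected $w$ is then used to refit on all the data.

The difficult case is $p\asymp n$. The training error is then biased by a constant, and holding out a constant fraction of the data can change the risk by a constant. LOOCV avoids both biases, but its $n$ terms are dependent. An independent validation set of size $n$ can tune $o(n)$ hyperparameters. To our knowledge, it has been open whether LOOCV can do the same.

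Existing results fall short in three ways. Uniform consistency theorems concern one penalty [4, 5] or a fixed number of groups [6]. Mean-square bounds of order $1/n$ [7, 8] cover $o(n)$ configurations by a union bound, which permits a grid in only $O(\log n)$ dimensions. Bounds for $s$-uniformly stable algorithms [9, 10] contain a term $s\log n\log(1/\delta)$ at confidence $1-\delta$. When $p\asymp n$, $s$ need not vanish, and even $s=n^{-1/2}$ would require $K=o(\sqrt n)$. Table 1 summarizes the comparison.

**Table 1.** Guarantees for LOOCV when $p\asymp n$.

| | Uniform over | Design | Error |
|---|---|---|---|
| Hastie et al. [4], Patil et al. [5] | one penalty | linear image of i.i.d. entries | $o(1)$ |
| Rahnama Rad et al. [7], Zou et al. [8] | one configuration | Gaussian | $n^{-1/2}$ in $L^2$ |
| This paper, ridge | $K$ penalties | any sub-Gaussian | $\sqrt{K/n}$, optimal |
| This paper, smooth losses | $K$ penalties | any sub-Gaussian | $\sqrt{K/n}\log^{3/2}(en/K)$ |

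Our contributions are as follows.

(1) We prove a comparison principle for losses that are polynomials of degree $d$ in the sample inclusion indicators. Uniformly over any search space, LOOCV fluctuates at most twice as much as the worst hold-out of expected size at least $n/(4d^2)$.

(2) We bound the uniform error of LOOCV and of its hypergradient by $O(\sqrt{K/n})$ for multi-penalty ridge regression.

(3) We extend the bound on LOOCV to smooth convex losses, up to a logarithmic factor.

(4) We prove a matching lower bound for ridge regression that applies to every tuning rule.

Section 2 gives the setting. Sections 3 and 4 state the upper bounds, and Section 5 states the lower bound. Section 6 discusses related work. All proofs are in the appendices.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|U\|_{\psi_a}=\inf\{b>0:\mathbb E e^{|U/b|^a}\le2\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter.

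### 2.1 Multi-Penalty Learning

The data $z_i=(x_i,y_i)$, $i\in[n]$, are i.i.d. copies of $z=(x,y)\in\mathbb R^p\times\mathbb R$. Let $X$ be the design matrix and $Y$ the response vector. Let $X_S,Y_S$ be their rows in $S\subseteq[n]$.

Fix positive semidefinite matrices $P_1,\dots,P_K$ with $\sum_jP_j\preceq I$, a nonempty compact search space $\mathcal W\subseteq[0,1]^K$, and $\lambda\in(0,1]$. Put $W=W(w)=\sum_jw_jP_j$. Then

$$
\|W(w)\|\le1,\qquad \|W(w)-W(w')\|\le\|w-w'\|_\infty .
$$

The learner is $\beta_S(w)=W^{1/2}\alpha_S$, where

$$
\alpha_S=\arg\min_\alpha\ \frac1n\sum_{i\in S}\ell\big(y_i,\langle x_i,W^{1/2}\alpha\rangle\big)+\frac\lambda2\|\alpha\|^2 .
$$

Coordinate projections $P_j$ give problem (1). General $P_j$ give weighted sums of kernels.

*Ridge regression* means $\ell(y,f)=(y-f)^2/2$ and $\phi(y,f)=(y-f)^2$. In this case

$$
\beta_S(w)=\tfrac1nWX_S^\top A_S^{-1}Y_S,\qquad A_S=A_S(w)=\lambda I+\tfrac1nX_SWX_S^\top . \tag{2}
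$$

### 2.2 Risk and Regret

The risk of the full-sample fit, conditional on the data, is $R(w)=\mathbb E_z\,\phi(y,\langle x,\beta_{[n]}(w)\rangle)$. A *tuning rule* is any measurable, possibly randomized, choice $\hat w\in\mathcal W$ based on the data. Its regret is

$$
\mathrm{Reg}(\hat w)=R(\hat w)-\min_{w\in\mathcal W}R(w).
$$

A minimizer $\hat w_{\rm CV}$ of $\mathrm{CV}$ satisfies

$$
\mathrm{Reg}(\hat w_{\rm CV})\le2\sup_{w\in\mathcal W}|\mathrm{CV}(w)-R(w)|. \tag{3}
$$

For an event $\mathcal E$, a number $t\ge1$ and a random continuous function $F$ on $\mathcal W$, define the seminorm

$$
\|F\|_{t,\mathcal E}=\Big(\mathbb E\big[\mathbf 1_{\mathcal E}\sup_{w}|F(w)|^t\big]\Big)^{1/t}.
$$

The probability that $\mathcal E$ holds and $\sup_w|F(w)|>e\|F\|_{t,\mathcal E}$ is at most $e^{-t}$.

## 3 Leave-One-Out Error From a Polynomial Extrapolation Perspective

### 3.1 A Comparison Principle

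**Definition 1.** A function of a set $S$ has *degree at most $d$* if it is a polynomial of degree at most $d$ in the indicators $\mathbf 1_{\{j\in S\}}$.

Write $V\sim s$ when $V\subseteq[n]$ contains each index independently with probability $s$. We regard $V$ as a validation set and $V^c$ as a training set.

**Theorem 1 (Comparison principle).** *For $i\in[n]$ and $S\subseteq[n]\setminus i$, let $g_i(S)$ be a random continuous function on $\mathcal W$. Suppose that $S\mapsto g_i(S)(w)$ has degree at most $d\ge1$ for every $i$, every $w$ and every realization of the data. Then*

$$
\Big\|\frac1n\sum_{i=1}^ng_i([n]\setminus i)\Big\|_{t,\mathcal E}\le2\sup_{1/(4d^2)\le s\le1}\ \mathbb E_{V\sim s}\Big\|\frac1{sn}\sum_{i\in V}g_i(V^c)\Big\|_{t,\mathcal E}.
$$

**Remark.** In our application, $g_i(S)$ is a centered loss on $z_i$ of a model trained on $S$. The terms on the right are then independent given the training set. Their average over all splits is a polynomial in $s$, whose value at $s=0$ is the leave-one-out average. Averaging over splits is the device of [11], and the reduction to a univariate polynomial follows [12].

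### 3.2 Theoretical Bound for Ridge Regression

**Assumption 1.** $\|y\|_{\psi_2}\le1$, and $\|\langle v,x\rangle\|_{\psi_2}\le\|v\|$ for all $v\in\mathbb R^p$.

Fix $L\ge1$ and $\mu\in(0,1]$, and put $\kappa=2L/\mu$. Define the observable event

$$
\mathcal E=\big\{\|X\|^2\le Ln,\quad\|Y\|^2\le Ln,\quad A_{[n]}(w)\succeq\mu I\ \text{ for all }w\in\mathcal W\big\}.
$$

**Theorem 2 (Ridge bound).** *Consider ridge regression under Assumption 1. For $t\ge1$ with $K+t\le n$,*

$$
\|\mathrm{CV}-R\|_{t,\mathcal E}\le C\kappa^5\sqrt{\frac{K+t}n}.
$$

*If $\mathcal W=[0,1]^K$, the hypergradient also satisfies*

$$
\big\|\,\|\nabla\mathrm{CV}-\nabla R\|_1\big\|_{t,\mathcal E}\le C\kappa^7\sqrt{\frac{K+t}n}.
$$

**Remark.** Neither bound involves $p$. The last condition in $\mathcal E$ is automatic for $\mu=\lambda$. The proof uses only (2), so it also covers interpolation, $\lambda=0$, when the Gram matrices are well conditioned. The second bound shows that approximate stationary points of $\mathrm{CV}$ on the cube are approximate stationary points of $R$, however many outer iterations were used to find them.

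**Corollary 3.** *Consider ridge regression under Assumption 1, with $p\le\gamma n$. For $t\ge1$ with $K+t\le n$, with probability at least $1-3e^{-t}$,*

$$
\sup_{w\in\mathcal W}|\mathrm{CV}(w)-R(w)|\le C_{\lambda,\gamma}\sqrt{\frac{K+t}n}.
$$

*Moreover, $\mathbb E\,\mathrm{Reg}(\hat w_{\rm CV})\le C_{\lambda,\gamma}\min\{1,\sqrt{K/n}\}$ for every $K$.*

## 4 Theoretical Bound for Smooth Convex Losses

**Assumption 2.** The vector $x$ satisfies the condition in Assumption 1. The loss $\ell(y,\cdot)$ satisfies $|\ell'|\le1$ and $0\le\ell''\le1$, and $\ell''$ is 1-Lipschitz. The loss $\phi(y,\cdot)$ is 1-Lipschitz, and $\|\phi(y,0)\|_{\psi_2}\le1$.

The logistic loss satisfies these conditions. In this section, $\kappa=2L/\lambda$ and $\mathcal E'=\{\|X\|^2\le Ln\}$. We first show that the whole vector of leave-one-out predictions is stable.

**Lemma 4.** *Under Assumption 2, on $\mathcal E'$, every $S\subseteq[n]$ satisfies*

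$$
\sup_{w\in\mathcal W}\sum_{i\in S}\big\langle x_i,\beta_{S\setminus i}(w)-\beta_{[n]\setminus i}(w)\big\rangle^2\le C_\kappa\,(n-|S|).
$$

Lemma 4 lets us leave out about $K$ points instead of one. We then repeatedly double the number left out, in the manner of [9, 10].

**Theorem 5 (Smooth loss bound).** *Under Assumption 2, for $t\ge1$ with $K+t\le n$,*

$$
\|\mathrm{CV}-R\|_{t,\mathcal E'}\le C_\kappa\sqrt{\frac{K+t}n}\ \log^{3/2}\frac{en}{K+t}.
$$

**Remark.** The logarithm involves only the ratio $n/(K+t)$. Hence, for fixed $\lambda$ and $p=O(n)$, the condition $K=o(n)$ still gives uniform consistency.

## 5 A Hard Instance for Every Tuning Rule

### 5.1 Two Penalties With Two Optimal Predictors

In $\mathbb R^4$, let $B_1$ have columns $5e_1$ and $40e_3+3e_4$. Let $B_2$ have columns $5e_3$ and $40e_1+3e_2$. For $w\in[0,1]^2$, put

$$
M(w)=w_1B_1B_1^\top+w_2B_2B_2^\top,\qquad N(w)=(I+M(w))^{-1},\qquad b=e_1+e_3 .
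$$

The function $\varrho(w)=\|N(w)b\|^2$ is the population excess risk of a ridge problem with two groups of two features.

**Lemma 6.** *The function $\varrho$ has global minimizers $w_+,w_-\in[0,1]^2$ with $N(w_+)b\ne N(w_-)b$.*

### 5.2 The Minimax Rate

Non-unique best predictors are a known source of slow rates [13]. We combine many copies of Lemma 6 by Assouad's method [14]. The additional difficulty is that the candidate predictors depend on the same data as the tuning rule.

**Theorem 7 (Lower bound).** *There are absolute constants $c,n_0>0$ with the following property. Consider ridge regression with $K\ge2$ disjoint groups of at least two features each, $\mathcal W=[0,1]^K$, $\lambda\le10^{-4}$ and $n\ge n_0$. For every tuning rule $\hat w$, some Gaussian linear model satisfying Assumption 1 has*

$$
\mathbb E\,\mathrm{Reg}(\hat w)\ge c\min\{1,\sqrt{K/n}\}.
$$

**Remark.** Fix $\lambda\le10^{-4}$ and $\gamma$, and let $p\le\gamma n$, with groups as in Theorem 7. Together with Corollary 3, the theorem gives

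$$
\inf_{\hat w}\sup\ \mathbb E\,\mathrm{Reg}(\hat w)\ \asymp\ \sup\ \mathbb E\,\mathrm{Reg}(\hat w_{\rm CV})\ \asymp\ \min\{1,\sqrt{K/n}\},
$$

where the suprema range over laws satisfying Assumption 1. Thus LOOCV can tune $o(n)$ penalties, and in the worst case no rule can tune more. By (3), the order $\sqrt{K/n}$ of the uniform error is also optimal.

## 6 Related Work

**Cross-validation in high dimensions.** Besides [4–8], Shinkyu [15] proves uniform consistency of generalized cross-validation for misspecified ridge regression. Patil, Wu and Tibshirani [16] prove uniform consistency of LOOCV along a gradient descent path under a transportation inequality. Avelin and Viitasaari [17] obtain concentration under a logarithmic Sobolev inequality. Our bounds need no such inequality for the data.

**Averaging and decoupling.** Blum, Kalai and Langford [11] compare cross-validation with a hold-out set the size of one fold. Nachum, Urbanke and Weinberger [18] show that this comparison is tight up to constants for unrestricted algorithms. For LOOCV that hold-out set is a single point, whereas Theorem 1 permits $n/(4d^2)$ points. The closest technical precedent is the one-block decoupling of O'Donnell and Zhao [19], which has constants polynomial in the degree for Gaussian and Boolean polynomials. Theorem 1 is an analogue for subsampling an arbitrary data set.

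**Generalization in hyperparameter optimization.** Bao et al. [20] study a separate validation set, with stability bounds that grow with the number of outer iterations. Pseudo-dimension bounds for multiple hyperparameters [21] concern independent problem instances. Here one sample is used for training, validation and refitting.

## 7 Conclusion

For multi-penalty ridge regression, LOOCV achieves the same uniform rate as an independent validation set of size $n$, and no tuning rule has a better worst-case rate. The condition $K=o(n)$ also suffices for smooth convex losses.

**Limitations and future work.** Our constants are polynomial in $\kappa$ for ridge regression, but exponential in a power of $\kappa$ in Theorem 5. We do not know whether the logarithm in that theorem is needed. The lower bound is a worst-case statement for squared loss, and particular distributions may allow smaller regret. Non-smooth penalties such as the weighted Lasso are not covered.

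## References

[1] Y. Bengio. Gradient-based optimization of hyperparameters. *Neural Computation*, 2000.

[2] J. Lorraine, P. Vicol, D. Duvenaud. Optimizing millions of hyperparameters by implicit differentiation. *AISTATS*, 2020.

[3] G. Cawley, N. Talbot. On over-fitting in model selection and subsequent selection bias in performance evaluation. *JMLR*, 2010.

[4] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

[5] P. Patil, Y. Wei, A. Rinaldo, R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.

[6] N. Ignatiadis, P. Lolas. σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv preprint, 2020.

[7] K. Rahnama Rad, W. Zhou, A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. *AISTATS*, 2020.

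[8] H. Zou, A. Auddy, K. Rahnama Rad, A. Maleki. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543.

[9] V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

[10] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[11] A. Blum, A. Kalai, J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.

[12] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[13] W. S. Lee, P. Bartlett, R. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 1998.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

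[15] A. Shinkyu. Uniform consistency of generalized cross-validation for ridge regression in high-dimensional misspecified linear models. arXiv:2601.13955.

[16] P. Patil, Y. Wu, R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. *AISTATS*, 2024.

[17] B. Avelin, L. Viitasaari. Concentration inequalities for leave-one-out cross validation. arXiv preprint, 2022.

[18] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[19] R. O'Donnell, Y. Zhao. Polynomial bounds for decoupling, with applications. *CCC*, 2016.

[20] F. Bao, G. Wu, C. Li, J. Zhu, B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

[21] A. T. Nguyen, V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

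[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

## Appendix A: Proofs for Section 3

### A.1 Auxiliary lemmas

We use the following standard facts [22]:

- $\|UU'\|_{\psi_1}\le\|U\|_{\psi_2}\|U'\|_{\psi_2}$.
- Centering increases these norms by at most a constant factor.
- By Bernstein's inequality, a sum of $m$ independent centered variables with $\psi_1$ norms at most $b$ has $L^u$ norm at most $Cb(\sqrt{mu}+u)$ for $u\ge1$.

We also use Markov's polynomial inequality [23]: a real polynomial $P$ of degree at most $d$ satisfies

$$
\sup_{[0,1]}|P'|\le2d^2\sup_{[0,1]}|P|. \tag{4}
$$

By the Hahn–Banach theorem, (4) also holds for polynomials with coefficients in a seminormed space.

**Lemma 8.** *Let $\xi_1,\dots,\xi_m$ be independent centered processes on $\mathcal W$ with continuous paths. Suppose that, for some $B>0$ and $\eta\in(0,1]$,*

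$$
\|\xi_i(w)\|_{\psi_1}\le\eta B,\qquad\|\xi_i(w)-\xi_i(w')\|_{\psi_1}\le B\|w-w'\|_\infty .
$$

*Then, for $t\ge1$ and $r=t+K\log(e/\eta)$,*

$$
\Big\|\sup_w\big|\textstyle\sum_i\xi_i(w)\big|\Big\|_{L^t}\le C\eta B(\sqrt{mr}+r).
$$

**Proof.** Choose a representative of $\mathcal W$ in every dyadic cube of side $2^{-l}$ that meets $\mathcal W$. Let $l_0=\lceil\log_2(1/\eta)\rceil$. Write the sum at $w$ as its value at the level-$l_0$ representative, plus the increments between successive representatives.

Each level $l\ge l_0$ involves at most $2^{lK}$ sums, whose terms have $\psi_1$ norm at most $2B2^{-l}$. Put $u=t+lK$. Since $2^{lK/u}\le2$, the maximum of these sums has $L^u$ norm, and hence $L^t$ norm, at most $CB2^{-l}(\sqrt{mu}+u)$. Now sum over $l$, using $u\le Cr(1+l-l_0)$ and $2^{-l_0}\le\eta$. ∎

**Lemma 9.** *Under Assumption 1, if $p\le\gamma n$, $\mu=\lambda$ and $L=C(1+\gamma)$, then $\mathbb P(\mathcal E^c)\le2e^{-n}$.*

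**Proof.** For unit vectors $u,v$, the variable $u^\top Xv$ has mean at most $\sqrt n$ in absolute value. After centering, its $\psi_2$ norm is at most $C$. A union bound over $1/4$-nets of sizes at most $9^n$ and $9^p$ gives $\|X\|\le C(\sqrt n+\sqrt p)$ with probability at least $1-e^{-n}$. Also $\mathbb Ee^{\|Y\|^2}\le2^n$, so $\mathbb P(\|Y\|^2>2n)\le e^{-n}$. ∎

### A.2 Proof of Theorem 1

We may assume that the supremum on the right, denoted by $H$, is finite. Define

$$
\Psi(s)=\frac1n\sum_{i=1}^n\mathbb E_{V\sim s}\ g_i(V^c\setminus i).
$$

A product of $j$ distinct inclusion indicators has expectation $(1-s)^j$. Hence $\Psi$ is a polynomial of degree at most $d$, and $\Psi(0)$ is the leave-one-out average.

The event $i\in V$ has probability $s$ and is independent of $V^c\setminus i$. Therefore, for $s>0$,

$$
\Psi(s)=\mathbb E_{V\sim s}\Big[\frac1{sn}\sum_{i\in V}g_i(V^c)\Big].
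$$

Put $s_0=1/(4d^2)$. The triangle inequality gives $\|\Psi(s)\|_{t,\mathcal E}\le H$ on $[s_0,1]$. By interpolation at $d+1$ points of this interval, $H_0=\sup_{[0,1]}\|\Psi\|_{t,\mathcal E}$ is finite. Integrating (4) over a subinterval of $[0,s_0]$ gives

$$
H_0\le H+2d^2s_0H_0=H+H_0/2 .
$$

Thus $H_0\le2H$. ∎

### A.3 Proof of Theorem 2

Put $D=K+t\le n$ and $\rho=1-1/\kappa\ge1/2$. Define $\mathcal E_S$ like $\mathcal E$, with $X_S,Y_S,A_S$ in place of $X,Y,A_{[n]}$ and with the same thresholds. This event depends only on the data in $S$. It contains $\mathcal E$, because $A_S$ is a principal submatrix of $A_{[n]}$.

**Step 1: polynomial expansion.** Let $T_S=I-A_S/(2L)$ and $T=T_{[n]}$. For $k\ge1$, define

$$
b_k(S,w)=\frac{WX_S^\top T_S^{k-1}Y_S}{2Ln}=\frac1{2Ln}\sum_{i_1,\dots,i_k\in S}Wx_{i_1}T_{i_1i_2}\cdots T_{i_{k-1}i_k}y_{i_k}.
$$

The last expression shows that $b_k$ has degree at most $k$ in $S$. It is also a polynomial of degree at most $k$ in $w$.

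On $\mathcal E_S$ we have $\mu I\preceq A_S\preceq2LI$. Thus $\|T_S\|\le\rho$, and the Neumann series gives $\beta_S=\sum_{k\ge1}b_k$. Also $\|T_S(w)-T_S(w')\|\le\|w-w'\|_\infty/2$. Telescoping the matrix product and using $\rho\ge1/2$, we get

$$
\|b_k(S,w)\|\le\rho^k,\qquad\|b_k(S,w)-b_k(S,w')\|\le k\rho^k\|w-w'\|_\infty .
$$

Let $\beta^{(k)}=b_1+\dots+b_k$ and $\beta^{(0)}=0$. On $\mathcal E_S$, the vector $\beta^{(k)}$ has norm at most $k$ and is $k^2$-Lipschitz in $w$. Put $h_0=y^2$ and, for $k\ge1$,

$$
\begin{aligned}
h_k(S,z;w)&=(y-\langle x,\beta^{(k)}\rangle)^2-(y-\langle x,\beta^{(k-1)}\rangle)^2\\
&=-\langle x,b_k\rangle\big(2y-\langle x,\beta^{(k)}+\beta^{(k-1)}\rangle\big).
\end{aligned}
$$

Both $h_k$ and $r_k(S;w)=\mathbb E_zh_k(S,z;w)$ have degree at most $2k$ in $S$ and in $w$. On $\mathcal E_S$, taking norms over a fresh $z$, for $k\ge1$,

$$
\|h_k(S,z;w)\|_{\psi_1}\le4k\rho^k,\qquad\|h_k(S,z;w)-h_k(S,z;w')\|_{\psi_1}\le6k^2\rho^k\|w-w'\|_\infty . \tag{5}
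$$

On $\mathcal E$ the losses and risks telescope, so

$$
\mathrm{CV}-R=\sum_{k\ge0}\Gamma_k,\qquad\Gamma_k=\frac1n\sum_ih_k([n]\setminus i,z_i)-r_k([n]).
$$

**Step 2: fluctuation.** Fix $k\ge1$ and put $g_i(S)=h_k(S,z_i)-r_k(S)$. For a fixed $V$, bound $\mathbf 1_{\mathcal E}$ by $\mathbf 1_{\mathcal E_{V^c}}$ and condition on the data in $V^c$. The processes $g_i(V^c)$, $i\in V$, are then independent and centered. By (5) and Lemma 8 with $\eta=1$,

$$
\Big\|\sum_{i\in V}g_i(V^c)\Big\|_{t,\mathcal E}\le Ck^2\rho^k\big(\sqrt{|V|D}+D\big).
$$

Apply Theorem 1 with $d=2k$, and use $\mathbb E\sqrt{|V|}\le\sqrt{sn}$. This gives

$$
\Big\|\frac1n\sum_ig_i([n]\setminus i)\Big\|_{t,\mathcal E}\le Ck^2\rho^k\Big(k\sqrt{\frac Dn}+k^2\frac Dn\Big).
$$

**Step 3: bias from refitting.** For fixed data and $w$, the polynomial $\Phi(s)=\mathbb E_{V\sim s}\,r_k(V^c)$ has degree at most $2k$. On $\mathcal E$ it is bounded by $Ck\rho^k$ on $[0,1]$. By (4),

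$$
\Big|\frac1n\sum_i\big(r_k([n]\setminus i)-r_k([n])\big)\Big|=\frac{|\Phi'(0)|}n\le\frac{Ck^3\rho^k}n .
$$

Steps 2 and 3 give $\|\Gamma_k\|_{t,\mathcal E}\le Ck^4\rho^k\sqrt{D/n}$ for $k\ge1$. Bernstein's inequality gives $\|\Gamma_0\|_{t,\mathcal E}\le C\sqrt{D/n}$. Since $\sum_kk^4\rho^k\le C\kappa^5$, the first claim follows.

**Step 4: hypergradient.** Let $P$ be a polynomial of degree at most $d$ on $[0,1]^K$. For $w,u$ in the cube, (4) on the segment between them gives $|\langle\nabla P(w),u-w\rangle|\le2d^2\sup|P|$. Every $v\in[-1,1]^K$ is a difference of two points of the cube. Hence $\|\nabla P(w)\|_1\le4d^2\sup|P|$.

Apply this to $\Gamma_k$ with $d=2k$. Since $\sum_kk^6\rho^k\le C\kappa^7$, the series of gradients converges uniformly, almost surely on $\mathcal E$, and satisfies the second claim. ∎

### A.4 Proof of Corollary 3

The probability bound follows from Theorem 2 and Lemma 9.

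For the expectation, comparing the training objective with its value at $\alpha=0$ gives $\|\beta_{[n]}\|^2\le\|Y\|^2/(n\lambda)$. Thus $\sup_wR(w)\le2+2\|Y\|^2/(n\lambda)$, which has $L^2$ norm at most $C/\lambda$. This settles the case $K\ge n$.

If $K<n$, use (3) and Theorem 2 with $t=1$ on $\mathcal E$. By Cauchy–Schwarz and Lemma 9, the event $\mathcal E^c$ contributes at most $Ce^{-n/2}/\lambda$. ∎

## Appendix B: Proofs for Section 4

### B.1 Auxiliary lemmas

Write $\ell_k=\ell(y_k,\cdot)$ and $G=XWX^\top/(n\lambda)$. On $\mathcal E'$ we have $0\preceq G\preceq\kappa I$. The optimality condition is

$$
\beta_S=-\frac{WX^\top u^S}{n\lambda},\qquad u^S_k=\mathbf 1_{\{k\in S\}}\,\ell_k'(\langle x_k,\beta_S\rangle). \tag{6}
$$

For a diagonal matrix $0\preceq H\preceq I$,

$$
(I+GH)^{-1}=I-GH^{1/2}(I+H^{1/2}GH^{1/2})^{-1}H^{1/2},
$$

so $\|(I+GH)^{-1}\|\le2\kappa$. Consequently, if $F:\mathbb R^n\to\mathbb R^n$ acts coordinatewise with slopes in $[0,1]$, then

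$$
\|\delta-\tilde\delta\|\le2\kappa\big\|\delta+GF(\delta)-\tilde\delta-GF(\tilde\delta)\big\|. \tag{7}
$$

**Lemma 10.** *If $\|X_S\|^2\le Ln$ and $S'\subseteq S$, then*

$$
\|\beta_S\|\le\kappa,\qquad\|\beta_S-\beta_{S'}\|\le\kappa\sqrt{|S\setminus S'|/n},\qquad\|\beta_S(w)-\beta_S(\tilde w)\|\le3\kappa^3\|w-\tilde w\|_\infty .
$$

**Proof.** The first bound follows from (6) and $|\ell'|\le1$.

The objective for $S'$ is $\lambda$-strongly convex, and its gradient at $\alpha_S$ has norm at most $\sqrt{L|S\setminus S'|/n}$. This gives the second bound.

For the third, restrict all sample indices to $S$ and mark quantities at $\tilde w$ by tildes. The fitted values are $f=-Gu$ and $\tilde f=-\tilde G\tilde u$. Moreover, $u-\tilde u=H(f-\tilde f)$ for a diagonal $0\preceq H\preceq I$. Thus $(I+GH)(f-\tilde f)=(\tilde G-G)\tilde u$, and $\|u-\tilde u\|\le2\kappa^2\sqrt n\,\|w-\tilde w\|_\infty$. Substitute this in (6). ∎

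**Lemma 11.** *Let $\Delta$ be the $n\times n$ matrix whose $i$-th column is $X(\beta_{[n]\setminus i}-\beta_{[n]})$. On $\mathcal E'$, for every $w$, $\|\Delta\|\le e^{12\kappa^4}$.*

**Proof.** Put $f=X\beta_{[n]}$, $u=u^{[n]}$ and

$$
F^i_k(\delta)=\mathbf 1_{\{k\ne i\}}\big(\ell'_k(f_k+\delta_k)-\ell'_k(f_k)\big).
$$

For $s\in[0,1]$, let the $i$-th column of $\Delta(s)$ solve

$$
\delta+GF^i(\delta)=s\,u_iGe_i . \tag{8}
$$

A solution exists by Brouwer's theorem, since $F^i$ is bounded and continuous. It is unique by (7). We have $\Delta(0)=0$, and (6) gives $\Delta(1)=\Delta$.

Let $E=\Delta(s+\tau)-\Delta(s)$ with $\tau>0$. By (7), each column of $E$ has norm at most $2\kappa^2\tau$. Put $H=\operatorname{diag}(\ell_k''(f_k))$. Subtracting the two instances of (8) gives

$$
(I+GH)E=G\big(\tau\operatorname{diag}(u)-Q\big),
$$

where $Q$ is the linearization remainder. Its diagonal satisfies $|Q_{ii}|\le|E_{ii}|$. Since $\ell''$ is 1-Lipschitz, for $k\ne i$,

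$$
|Q_{ki}|\le|E_{ki}|\big(|\Delta_{ki}(s)|+|\Delta_{ki}(s+\tau)|\big).
$$

For unit vectors $a,v$ and any matrix $Z$, Cauchy–Schwarz gives

$$
\sum_{k,i}|a_kZ_{ki}E_{ki}v_i|\le\Big(\sum_{k,i}a_k^2Z_{ki}^2\Big)^{1/2}\Big(\sum_{k,i}E_{ki}^2v_i^2\Big)^{1/2}\le2\kappa^2\tau\|Z\| .
$$

Writing $\nu(s)=\|\Delta(s)\|$, we obtain $\|Q\|\le2\kappa^2\tau(1+\nu(s)+\nu(s+\tau))$. Therefore

$$
|\nu(s+\tau)-\nu(s)|\le\|E\|\le6\kappa^4\tau\big(1+\nu(s)+\nu(s+\tau)\big).
$$

The function $\nu$ is Lipschitz, because each column of $\Delta(s)$ is. So $\nu'\le6\kappa^4(1+2\nu)$ almost everywhere, and Grönwall's inequality finishes the proof. ∎

### B.2 Proof of Lemma 4

Keep the notation of Lemma 11. Put $\tilde f=X\beta_S$, $\tilde u=u^S$ and $\epsilon_k=|f_k-\tilde f_k|+\mathbf 1_{\{k\notin S\}}$. By Lemma 10, $\|\epsilon\|^2\le C_\kappa(n-|S|)$.

Fix $i\in S$. Let $\delta^i$ be the $i$-th column of $\Delta$, and let $\tilde\delta^i=X(\beta_{S\setminus i}-\beta_S)$. By (6),

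$$
\tilde\delta^i+G\tilde F^i(\tilde\delta^i)=\tilde u_iGe_i,\qquad\tilde F^i_k(\delta)=\mathbf 1_{\{k\in S\setminus i\}}\big(\ell'_k(\tilde f_k+\delta_k)-\ell'_k(\tilde f_k)\big).
$$

Assumption 2 gives $|\tilde F^i_k(\delta)-F^i_k(\delta)|\le\epsilon_k|\delta_k|$ and $|u_i-\tilde u_i|\le\epsilon_i$. Applying (7) to $\tilde F^i$ and using (8) at $s=1$, we get

$$
\|\delta^i-\tilde\delta^i\|^2\le8\kappa^4\Big(\epsilon_i^2+\sum_k\epsilon_k^2\Delta_{ki}^2\Big).
$$

Every row of $\Delta$ has norm at most $\|\Delta\|$. So, by Lemma 11, the sum of these bounds over $i\in S$ is at most $C_\kappa\|\epsilon\|^2$. The two leave-one-out predictions at $x_i$ are $f_i+\delta^i_i$ and $\tilde f_i+\tilde\delta^i_i$, which proves the lemma. ∎

### B.3 Proof of Theorem 5

Put $D=K+t$ and $\Lambda=\log(en/D)$. Define

$$
g_i(S)=\phi(y_i,\langle x_i,\beta_S\rangle)-\mathbb E_z\phi(y,\langle x,\beta_S\rangle),\qquad\Psi_m=\mathbb E_V\Big[\frac1m\sum_{i\in V}g_i(V^c)\Big],
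$$

where $V$ is now uniform among the sets of size $m$. The risk is 1-Lipschitz in $\beta$. Hence Lemma 10 gives $|\mathrm{CV}-R-\Psi_1|\le\kappa/\sqrt n$ on $\mathcal E'$.

**Small validation sets.** Let $m_0=\lceil D/4\rceil$. Draw $S$ uniformly of size $n-m_0+1\ge n/2$, and then draw $i$ uniformly from $S$. Then $\Psi_{m_0}=\mathbb E_{S,i}\,g_i(S\setminus i)$ and $\Psi_1=\mathbb E_{S,i}\,g_i([n]\setminus i)$. Lemmas 4 and 10 and Cauchy–Schwarz give, on $\mathcal E'$,

$$
\sup_w|\Psi_1-\Psi_{m_0}|\le C_\kappa\sqrt{D/n}.
$$

**Doubling.** Let $m=2^lm_0$ with $2m\le n$. For uniform nested sets $V\subset V'$ of sizes $m$ and $2m$,

$$
\Psi_m-\Psi_{2m}=\mathbb E_{V,V'}\Big[\frac1m\sum_{i\in V}\big(g_i(V^c)-g_i(V'^c)\big)\Big].
$$

Fix $V,V'$. Replace $\mathcal E'$ by the larger event $\|X_{V^c}\|^2\le Ln$, and condition on the data in $V^c$. The summands are then independent and centered. By Lemma 10, they satisfy Lemma 8 with $B=C_\kappa$ and $\eta=\sqrt{m/n}$. The corresponding $r$ is at most $CD\Lambda$. Thus

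$$
\|\Psi_m-\Psi_{2m}\|_{t,\mathcal E'}\le C_\kappa\Big(\sqrt{\frac{D\Lambda}n}+\frac{D\Lambda}{\sqrt{mn}}\Big).
$$

There are at most $C\Lambda$ levels, and the second term decreases geometrically from $m_0\ge D/4$. The total is at most $C_\kappa\sqrt{D/n}\,\Lambda^{3/2}$.

**Large validation sets.** The doubling ends at some $m\in(n/2,n]$. The same conditioning and Lemma 8 with $\eta=1$ give $\|\Psi_m\|_{t,\mathcal E'}\le C_\kappa\sqrt{D/n}$. Adding the bounds proves the theorem. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Lemma 6

Inverting the $2\times2$ diagonal blocks gives

$$
\varrho(1,0)=\frac1{26^2}+\frac{14500}{1610^2}<0.0071<0.0083<2\cdot\frac{14500}{1860^2}=\varrho(1,1).
$$

By the spectral theorem, $\varrho(s,s)$ is nonincreasing in $s$. Hence no point $(s,s)$ minimizes $\varrho$.

Let $w_+$ be a minimizer, and obtain $w_-$ by swapping its coordinates. Exchanging $(e_1,e_2)$ with $(e_3,e_4)$ fixes $b$ and swaps $B_1$ with $B_2$, so $w_-$ is also a minimizer.

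Suppose that $N(w_+)b=N(w_-)b=r$. Averaging the equations $(I+M(w_\pm))r=b$ gives $r=N(s,s)b$ for some $s\in[0,1]$. Then $(s,s)$ is a minimizer, a contradiction. ∎

### C.2 Proof of Theorem 7

**Step 1: the models.** Write $N(w_+)b-N(w_-)b=\zeta v$, with $\|v\|=1$ and $0<\zeta\le2\sqrt2$. Put $\varepsilon=\zeta/28$. For an absolute constant $\eta\in(0,1/3]$ chosen below, set

$$
J=\min\{\lfloor K/2\rfloor,\lfloor\varepsilon^2\eta^2n\rfloor\},\qquad a=\eta/\sqrt J .
$$

For $n\ge n_0$ we have $J\ge1$ and $J\ge c\min\{K,n\}$. Also $1/\sqrt n\le\varepsilon a$.

Let $\omega=(\omega_1,\dots,\omega_J)\sim\mathcal N(0,I_{4J})$. For $g\le J$, give group $2g-1$ the two features $\sqrt\lambda B_1^\top\omega_g$, and give group $2g$ the two features $\sqrt\lambda B_2^\top\omega_g$. Set all other features to zero. For $\sigma\in\{\pm1\}^J$, let

$$
y=\langle\omega,\theta\rangle+\xi,\qquad\theta_g=ab+\sigma_gv/\sqrt n,
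$$

where $\xi\sim\mathcal N(0,1)$ is independent of $\omega$.

We have $\|\mathrm{Cov}(x)\|\le1634\lambda$ and $\|\theta\|\le1$. A centered Gaussian of variance $s^2$ has $\psi_2$ norm $s\sqrt{8/3}$. Thus $(x,y/4)$ satisfies Assumption 1. Dividing $y$ by 4 divides the regret by 16, so we may work with $y$.

**Step 2: a separable approximation.** Let $\Omega$ be the $n\times4J$ matrix of samples of $\omega$. Put

$$
\hat\Sigma=\Omega^\top\Omega/n,\qquad\theta^0=(ab,\dots,ab),\qquad u=\Omega^\top(Y-\Omega\theta^0)/n .
$$

The matrix $[B_1\ B_2]$ is invertible, so $u$ is a function of the observed data.

Write $w^g=(w_{2g-1},w_{2g})$, and let $\mathbf M$ be block diagonal with blocks $M(w^g)$. By (2), the ridge predictor is $\langle\omega,\hat\theta(w)\rangle$, where

$$
\hat\theta(w)=(I+\mathbf M\hat\Sigma)^{-1}\mathbf M(\hat\Sigma\theta^0+u),\qquad R(w)=1+\|\hat\theta(w)-\theta\|^2 .
$$

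Define $\tilde\theta(w)=(I+\mathbf M)^{-1}\mathbf M(\theta^0+u)$ and $\tilde R(w)=1+\|\tilde\theta(w)-\theta\|^2$. Then

$$
\hat\theta-\tilde\theta=(I+\mathbf M\hat\Sigma)^{-1}\mathbf M(\hat\Sigma-I)(\theta^0-\tilde\theta).
$$

The matrix $(I+\mathbf M\hat\Sigma)^{-1}\mathbf M$ equals $\mathbf M^{1/2}(I+\mathbf M^{1/2}\hat\Sigma\mathbf M^{1/2})^{-1}\mathbf M^{1/2}$, so its norm is at most 1634.

Put $\chi=\|\hat\Sigma-I\|$ and $U=\sqrt2\eta+\|u\|+\sqrt{J/n}$. Both $\|\theta^0-\tilde\theta\|$ and $\|\tilde\theta-\theta\|$ are at most $U$. Hence $\sup_w|R-\tilde R|\le C(\chi+\chi^2)U^2$.

Since $J\le n$, the Gaussian covariance bound [22, Theorem 4.6.1] gives $\|\chi\|_{L^4}\le C\sqrt{J/n}$. If $\Xi$ is the noise vector, then $\|u\|\le(1+\chi)\sqrt{J/n}+\|\Omega^\top\Xi\|/n$, which also has $L^4$ norm at most $C\sqrt{J/n}$. As $J/n\le\eta^2$, Cauchy–Schwarz yields, for every $\sigma$,

$$
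\mathbb E\sup_w|R(w)-\tilde R(w)|\le C_1\eta^2\sqrt{J/n}. \tag{9}
$$

The constant $C_1$ does not depend on $\eta$.

**Step 3: one block.** We have $\tilde R(w)=1+\sum_gq_g(w^g,\sigma_g)$, where, with $N=N(w^g)$,

$$
q_g(w^g,s)=\big\|aNb-(I-N)u_g+sv/\sqrt n\big\|^2 .
$$

For $s=\pm1$, define the statistic

$$
D_g(s)=q_g(\hat w^g,s)-\min_{w^g\in[0,1]^2}q_g(w^g,s)\ge0 .
$$

On the event $\mathcal A_g=\{\|u_g\|\le\varepsilon/\sqrt n\}$, expanding the square gives

$$
\Big|q_g(w^g,s)-a^2\varrho(w^g)-\frac{2as}{\sqrt n}\langle Nb,v\rangle\Big|\le\frac{2\sqrt2\,\varepsilon a}{\sqrt n}+\frac4n\le\frac{7\varepsilon a}{\sqrt n}.
$$

Compare $\hat w^g$ with $w_-$ when $s=1$, and with $w_+$ when $s=-1$. On adding the two comparisons, the terms $\pm\langle N(\hat w^g)b,v\rangle$ cancel. Since $w_\pm$ minimize $\varrho$, on $\mathcal A_g$ we obtain

$$
D_g(1)+D_g(-1)\ge\frac{(2\zeta-28\varepsilon)a}{\sqrt n}=\frac{\zeta a}{\sqrt n}. \tag{10}
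$$

**Step 4: testing the sign.** Fix the signs other than $\sigma_g$. Let $\mathbb P_s$ be the joint law of the data and the rule's randomness when $\sigma_g=s\in\{-1,0,1\}$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm1})=1/2$.

Under $\mathbb P_0$, the vector $Y-\Omega\theta^0$ is independent of block $g$ of $\Omega$. Its expected squared norm is at most $2n$, so its squared norm is at most $4n$ with probability at least $1/2$. Given such a vector, $u_g$ is centered Gaussian with covariance a multiple of $I_4$, at most $4I_4/n$. Therefore $\mathbb P_0(\mathcal A_g)\ge2\pi_0$ for an absolute constant $\pi_0>0$.

By (10), for some $s=\pm1$ the event $\mathcal B=\{D_g(s)\ge\zeta a/(2\sqrt n)\}$ has $\mathbb P_0(\mathcal B)\ge\pi_0$. The data-processing inequality gives

$$
\tfrac12\ge\pi_0\log\frac1{\mathbb P_s(\mathcal B)}-\log2,
$$

so $\mathbb P_s(\mathcal B)\ge e^{-2/\pi_0}$. Averaging over uniform signs, we conclude that $\mathbb ED_g(\sigma_g)\ge c_1a/\sqrt n$, where $c_1$ does not depend on $\eta$.

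**Step 5: summation.** The minimum of $\tilde R$ separates over blocks. Hence

$$
\mathrm{Reg}(\hat w)\ge\sum_{g\le J}D_g(\sigma_g)-2\sup_w|R(w)-\tilde R(w)|.
$$

By (9), the expected regret averaged over $\sigma$ is at least $(c_1\eta-2C_1\eta^2)\sqrt{J/n}$. Choose $\eta=\min\{1/3,\,c_1/(4C_1)\}$. Some $\sigma$ then has expected regret at least $c\min\{1,\sqrt{K/n}\}$. ∎
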